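\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\def\Ex{\mathsf{E}}
\def\Pr{\mathsf{Prob}}
\def\var{\mathsf{var}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Sph{\mathcal{S}}
\def\SJ{\mathcal{J}}
\def\Xb{\mathbf{X}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The optimal radius of random spherical quantisers:\\
a proof by the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pronzato and Zhigljavsky determined the limits of the optimal radius and of the
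expected $L_s$-distortion of $n$ random points on a sphere in $\RR^d$, when $n$
grows sub-exponentially, exponentially or super-exponentially with $d$. We give
a short proof of their theorem that treats the three regimes and all $s>0$
together, under a weaker moment assumption. The expected distortion at radius
$a$ equals $\Ex\{|W-a|^s\}$ for a single random point $W$ of the complex plane.
This point converges to a constant, so the triangle inequality gives convergence
uniformly in $a\geq0$, and the limiting optimal radius is the foot of a
perpendicular. We also reprove the other two theorems of their paper. In
particular, an elementary second-moment calculation replaces their variance
bounds by a smaller one, of order $1/n$ in every dimension.
\end{abstract}

{\bf keywords:} quantisation, distortion, random spherical code, spherical cap,
high dimension

\section{Introduction}

Let $U$ be a random vector in $\RR^d$ with distribution $\mu$, and let $s>0$. The
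quality of $\Xb_n=\{\xb_1,\ldots,\xb_n\}$ as a quantiser of $\mu$ is measured by
its $(\mu,s)$-distortion $D_{\mu,s}(\Xb_n)=\Ex\{\min_j\|U-\xb_j\|^s\}$. Zador's
theorem \cite{Zador} describes the smallest distortion when $n\to\infty$ with $d$
fixed. For large $d$, Pronzato and Zhigljavsky \cite{PZ} study quantisers whose
points are independent and uniform on a sphere of adjustable radius. Their main
asymptotic result, \cite[Theorem~4.2]{PZ}, concerns targets for which $\|U\|$
concentrates at some $r>0$ as $d\to\infty$. If $n^{1/d}\to\lambda\in[1,\infty]$,
then the best radius tends to $r\sqrt{1-1/\lambda^2}$, whatever $s$ is, and the
best expected distortion tends to $(r/\lambda)^s$.

Our aim is a simpler proof of this theorem. The proof in \cite{PZ} first finds the
limit of the $1/n$ quantile of a beta distribution, from the beta--binomial
identity and the asymptotics of the beta function. It passes from that quantile
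to a sample minimum through two auxiliary sample sizes. It then proves pointwise
convergence of the distortion, makes the convergence locally uniform by
truncation, shows that the minimisers are bounded, and applies an argmin
argument. We replace these steps by two. A sine integral is bounded by rectangles
(Proposition~\ref{P:angle}), and the triangle inequality then controls the
distortion at all radii simultaneously (Theorem~\ref{T:main}). The only fact
about high-dimensional spheres that we need is the integral formula for the area
of a cap.

The underlying geometry is classical in source coding. The exponential rate of the
cap area is in Shannon \cite{Shannon}. The right-angled triangle formed by the
origin, the source vector and its nearest codeword goes back to Sakrison
\cite{Sakrison} and Wyner \cite{Wyner}. Zhang \cite[Theorem~II.3]{Zhang} obtains
the three regimes, in a finer form, for the largest absolute inner product with
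$n$ random unit vectors. The closest method is that of Kipnis and Reeves
\cite{KR}. They combine a planar decomposition, tail estimates and Minkowski's
inequality to compare the error of a random spherical code with Gaussian noise,
for moments of order at least one and at least exponentially many points. What we
add is the observation that the crudest estimate of the angle suffices, because
the triangle inequality is uniform in the radius and so also solves the
optimisation problem. No result of these papers, or of \cite{PZ}, is used in our
proofs.

Section~\ref{S:prelim} reduces the expected distortion to a planar quantity.
Section~\ref{S:regimes} proves the main theorem. It also shows that a single
sphere is asymptotically optimal among all quantisers when $\lambda<\infty$ and
the target is spherically symmetric. Section~\ref{S:finite}, which is not needed
for the main theorem, treats the other two theorems of \cite{PZ}: the variance
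bounds and the equivalence theorem. Section~\ref{S:conclusion} concludes.

\medskip
Throughout, $d\geq2$, $\|\cdot\|$ is the Euclidean norm, $\Sph_{d-1}$ is the unit
sphere of $\RR^d$ and $\sigma$ is the uniform probability measure on it. We write
$\ii$ for the imaginary unit and $x_+=\max\{x,0\}$.

\section{Caps, angles and distortion}\label{S:prelim}

\subsection{Definitions}

Let $Z_1,\ldots,Z_n$ be i.i.d.\ with distribution $\sigma$ and independent of $U$.
For $a\geq0$, let $\PP_a$ be the distribution of $aZ_1$. In the notation of
\cite{PZ}, the expected distortion of the random quantiser $\{aZ_1,\ldots,aZ_n\}$
is
\[
D_{\mu,s}(\PP_a^{[n]})=\Ex\Big\{\min_{1\leq j\leq n}\|U-aZ_j\|^s\Big\}\,.
\]
A cap of angular radius $t\in[0,\pi]$ has $\sigma$-measure
\begin{equation}\label{cap}
v_d(t)=\frac{\int_0^t\sin^{d-2}x\,\dd x}{\int_0^\pi\sin^{d-2}x\,\dd x}\,.
\end{equation}

\subsection{A planar representation of $D_{\mu,s}(\PP_a^{[n]})$}

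If two vectors of lengths $R$ and $a$ make an angle $\alpha\in[0,\pi]$, then their
squared distance is
\begin{equation}\label{cosine}
R^2+a^2-2aR\cos\alpha=|R\,\ee^{\ii\alpha}-a|^2\,,
\end{equation}
a non-decreasing function of $\alpha$. Let $\Theta\in[0,\pi]$ be the smallest of
the angles between $U$ and $Z_1,\ldots,Z_n$, where $U$ is given a fixed direction
if it is zero. Put
\[
W=\|U\|\,\ee^{\ii\Theta}\in\mathbb{C}\,.
\]

\begin{lemma}\label{L:planar}
For any $\mu$, any $t\in[0,\pi]$ and any $a\geq0$,
\[
\Pr\{\Theta>t\}=[1-v_d(t)]^n
\qquad\mbox{and}\qquad
D_{\mu,s}(\PP_a^{[n]})=\Ex\{|W-a|^s\}\,.
\]
\end{lemma}

\begin{proof}
Given $U$, the $n$ angles are i.i.d.\ with c.d.f.\ $v_d$. By \eqref{cosine}, the
smallest angle gives the smallest distance, so that $\min_j\|U-aZ_j\|=|W-a|$.
\end{proof}

The lemma restates \cite[Eq.~(7)]{PZ}, where the variable $\sin^2(\Theta/2)$ is
used. The present form shows the distortion as a distance from $a$ to a point $W$
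that does not depend on $a$.

\section{The optimal radius when $n$ grows with $d$}\label{S:regimes}

For each $d$, let $\mu_d$ be an arbitrary probability measure on $\RR^d$. We write
$U_d$, $\Theta_d$ and $W_d$ for the corresponding random variables, and
$R_d=\|U_d\|$. All limits are for $d\to\infty$, and $n=n(d)$ satisfies
\begin{equation}\label{regime}
n\to\infty\quad\mbox{and}\quad n^{-1/d}\to\sin\theta\,,\qquad\theta\in[0,\pi/2]\,.
\end{equation}
This one condition contains the three regimes of \cite{PZ}: $\theta=0$ when
$n^{1/d}\to\infty$; $\sin\theta=1/\lambda$ when $n^{1/d}\to\lambda\in(1,\infty)$;
and $\theta=\pi/2$ when $(\log n)/d\to0$.

\subsection{The smallest angle}

\begin{proposition}\label{P:angle}
Under \eqref{regime}, $n\,v_d(t)\to0$ for $0<t<\theta$, and $\Theta_d\to\theta$ in
probability.
\end{proposition}

\begin{proof}
For $0<\tau<t\leq\pi/2$,
\[
(t-\tau)\sin^{d-2}\tau\leq\int_0^t\sin^{d-2}x\,\dd x\leq t\,\sin^{d-2}t\,.
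\]
Since $\tau$ can be arbitrarily close to $t$, the $d$-th root of the integral tends
to $\sin t$. The denominator in \eqref{cap} is twice this integral for $t=\pi/2$,
so its $d$-th root tends to 1. Hence
\[
[n\,v_d(t)]^{1/d}\to\frac{\sin t}{\sin\theta}\in(0,\infty]\,,\qquad 0<t\leq\pi/2\,.
\]
Lemma~\ref{L:planar} now gives $\Pr\{\Theta_d\leq t\}\leq n\,v_d(t)\to0$ for
$0<t<\theta$, and $\Pr\{\Theta_d>t\}\leq\ee^{-n\,v_d(t)}\to0$ for
$\theta<t\leq\pi/2$. When $\theta=\pi/2$, the upper tail is
$\Pr\{\Theta_d>\pi/2\}=2^{-n}\to0$.
\end{proof}

\subsection{Limits of the distortion and of its minimiser}

\begin{theorem}\label{T:main}
Let $s>0$ and $r>0$. Assume \eqref{regime} and
\begin{equation}\label{radial}
\Ex\{|R_d-r|^s\}\to0\,.
\end{equation}
Write $D_d(a)=D_{\mu_d,s}(\PP_a^{[n(d)]})$. If $a_d\geq0$ and $a_d\to a$, then
\begin{equation}\label{limit-D}
D_d(a_d)\to(r^2+a^2-2ar\cos\theta)^{s/2}\,.
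\end{equation}
For all large $d$, the function $D_d$ attains its minimum on $[0,\infty)$, and any
minimisers $a_d^*$ satisfy
\begin{equation}\label{limit-a}
a_d^*\to r\cos\theta\,,\qquad D_d(a_d^*)\to(r\sin\theta)^s\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=\min\{1,s\}$ and, for a complex random variable $Y$, let
$L(Y)=(\Ex\{|Y|^s\})^{p/s}$. Then $L(Y+Y')\leq L(Y)+L(Y')$, by Minkowski's
inequality if $s\geq1$ and by $|y+y'|^s\leq|y|^s+|y'|^s$ if $s<1$. For a constant
$c$ we have $L(c)=|c|^p$.

Put $w=r\,\ee^{\ii\theta}$ and $\epsilon_d=L(W_d-w)$. Since
$|W_d-w|\leq|R_d-r|+r\,|\Theta_d-\theta|$ and $\Theta_d$ is bounded,
\eqref{radial} and Proposition~\ref{P:angle} give $\epsilon_d\to0$. By
Lemma~\ref{L:planar}, $D_d(a)^{p/s}=L(W_d-a)$. The triangle inequality therefore
yields
\begin{equation}\label{uniform}
\big|\,D_d(a)^{p/s}-|w-a|^p\,\big|\leq\epsilon_d\qquad\mbox{for every }a\geq0\,,
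\end{equation}
which proves \eqref{limit-D}. It also shows that, once $\epsilon_d<\infty$,
$L(W_d-a)$ is continuous in $a$ and tends to infinity with $a$. Hence minimisers
exist.

Now $|w-a|^2=(a-r\cos\theta)^2+(r\sin\theta)^2$. Applying \eqref{uniform} at
$a_d^*$ and at $r\cos\theta$, we obtain
\begin{align*}
(r\sin\theta)^p\leq|w-a_d^*|^p&\leq D_d(a_d^*)^{p/s}+\epsilon_d\\
&\leq D_d(r\cos\theta)^{p/s}+\epsilon_d\leq(r\sin\theta)^p+2\epsilon_d\,.
\end{align*}
Thus both $|w-a_d^*|$ and $D_d(a_d^*)^{1/s}$ tend to $r\sin\theta$, which is
\eqref{limit-a}.
\end{proof}

\begin{remark}\label{R:dictionary}
Theorem~\ref{T:main} contains all of {\rm\cite[Theorem~4.2]{PZ}}. The assumption
made there is that $R_d\to r$ in probability and
$\sup_d\Ex\{R_d^{s+\eta}\}<\infty$ for some $\eta>0$. This makes $|R_d-r|^s$
uniformly integrable, and so implies \eqref{radial}. The limits are expressed there
through a constant $\kappa_\infty$, equal to $0$,
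$\frac12(1-\sqrt{1-1/\lambda^2})$ and $\frac12$ in the three regimes. In each case
$\kappa_\infty=(1-\cos\theta)/2$, so the limits in \eqref{limit-D} and
\eqref{limit-a} are, in order,
\[
[(r-a)^2+4ar\kappa_\infty]^{s/2}\,,\qquad r(1-2\kappa_\infty)\,,\qquad
[4r^2\kappa_\infty(1-\kappa_\infty)]^{s/2}\,,
\]
as stated in {\rm\cite{PZ}}.
\fin
\end{remark}

\subsection{Comparison with arbitrary quantisers}

On numerical evidence, \cite[Section~4.2]{PZ} suggests that for the ball and normal
targets, and for $\lambda>1$ small enough, a single sphere may be asymptotically
optimal among all random quantisers. The classical covering argument (see
\cite{Wyner} and \cite[Theorem~II.1]{Zhang}) confirms this for every finite
$\lambda$, even against deterministic quantisers.

\begin{corollary}\label{C:all}
If, in Theorem~\ref{T:main}, each $\mu_d$ is spherically symmetric, then
$\inf_{\Xb_n}D_{\mu_d,s}(\Xb_n)\to(r\sin\theta)^s$, where the infimum is over all
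sets of at most $n$ points of $\RR^d$.
\end{corollary}

\begin{proof}
The infimum is at most $D_d(a_d^*)$, so we only need a lower bound when $\theta>0$.
Fix $t\in(0,\theta)$. Write $\xb_j=\rho_j\zb_j$ with $\rho_j\geq0$ and
$\zb_j\in\Sph_{d-1}$, and $U_d=R_dV$ with $V$ uniform on $\Sph_{d-1}$ and
independent of $R_d$. With probability at least $1-n\,v_d(t)$, the angle between
$V$ and every $\zb_j$ exceeds $t$. In that case \eqref{cosine} gives
$\|U_d-\xb_j\|\geq|R_d\,\ee^{\ii t}-\rho_j|\geq R_d\sin t$ for all $j$. Therefore
\[
\inf_{\Xb_n}D_{\mu_d,s}(\Xb_n)\geq[1-n\,v_d(t)]\,\Ex\{R_d^s\}\,\sin^st
\to(r\sin t)^s\,,
\]
by Proposition~\ref{P:angle} and \eqref{radial}. Let $t\uparrow\theta$.
\end{proof}

For example, let $\mu_d$ be uniform on the unit sphere, uniform in the unit ball,
or centred normal with covariance $\mathbf{I}_d/d$. In each case $R_d\to1$ in
probability and every moment of $R_d$ is bounded in $d$. For $n=2^d$ we have
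$\theta=\pi/6$. The optimal radius tends to $\sqrt3/2$, the distortion tends to
$2^{-s}$, and no other choice of $2^d$ points has a smaller limit.

\section{Two results for finite $n$ and $d$}\label{S:finite}

\subsection{A dimension-free bound on the variance of the distortion}

Let $Q_{n,a}=D_{\mu,s}(\{aZ_1,\ldots,aZ_n\})$ be the realised distortion, and let
$B_{\mu,s}(a)=\Ex\{(\|U\|+a)^s\}$. In \cite[Theorem~4.1]{PZ}, the variance of
$Q_{n,a}$ is bounded by means of the Efron--Stein inequality, Voronoi cells and a
covering of the sphere. We avoid all three by writing $Q_{n,a}$ as an integral of
areas left uncovered by random caps. Computing the moments of such areas by
Fubini's theorem is the method of Robbins \cite{Robbins}; see \cite{Moran} for the
sphere. For caps of measure $1/n$ and $n$ exponentially large in $d$, Hoehner and
Kur \cite[Theorem~4.1]{HK} have an estimate that is finer in high dimension than
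the next lemma. We need caps of every size.

\begin{lemma}\label{L:vacancy}
For $c\in\RR$ and $\zb\in\Sph_{d-1}$, let
$C(\zb)=\{\yb\in\Sph_{d-1}:\yb^\top\zb\geq c\}$. Then
$Y=1-\sigma(\bigcup_{j=1}^nC(Z_j))$ satisfies $\var\{Y\}\leq1/(\ee n)$.
\end{lemma}

\begin{proof}
Let $v=\sigma(C(\zb))$. If $v=0$ then $Y=1$, so assume that $v>0$. Let $V$ and $V'$
be independent with distribution $\sigma$, and put
$q=\sigma(C(V)\cap C(V'))\in[0,v]$. The complement of $C(V)\cup C(V')$ has measure
$1-2v+q$. Since $\yb\in C(\zb)$ if and only if $\zb\in C(\yb)$, Fubini's theorem
gives
\[
\Ex\{q\}=v^2\,,\qquad\Ex\{Y\}=(1-v)^n\,,\qquad\Ex\{Y^2\}=\Ex\{(1-2v+q)^n\}\,.
\]
The convex function $x\mapsto(1-2v+x)_+^n$ lies below its chord on $[0,v]$, and
$(1-2v)_+\leq(1-v)^2$. Hence
\[
(1-2v+q)^n\leq(1-v)^{2n}+\frac qv\,(1-v)^n\,.
\]
Taking expectations, we get $\var\{Y\}\leq v(1-v)^n\leq v\,\ee^{-nv}\leq1/(\ee n)$.
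\end{proof}

\begin{theorem}\label{T:variance}
Let $n\geq1$, $s>0$ and $a>0$. If $\mu$ is spherically symmetric and
$B_{\mu,s}(a)<\infty$, then
\[
\var\{Q_{n,a}\}\leq\frac{B_{\mu,s}^2(a)}{\ee n}\,.
\]
\end{theorem}

\begin{proof}
For $\rho,t\geq0$, let $Y_{\rho,t}=\sigma\{\zb:\min_j\|\rho\zb-aZ_j\|^s>t\}$. This
variable has the form considered in Lemma~\ref{L:vacancy} if $\rho>0$, and is
constant if $\rho=0$. It vanishes for $t\geq(\rho+a)^s$. Let $\Psi$ be the
distribution of $\|U\|$, and let $m$ be the measure $\dd\Psi(\rho)\,\dd t$ on
$\{0\leq t<(\rho+a)^s\}$, which has total mass $B_{\mu,s}(a)$. By spherical
symmetry, $Q_{n,a}=\int Y_{\rho,t}\,\dd m$. The Cauchy--Schwarz inequality gives
\[
\var\{Q_{n,a}\}
=\Ex\Big\{\Big[\int(Y_{\rho,t}-\Ex\{Y_{\rho,t}\})\,\dd m\Big]^2\Big\}
\leq B_{\mu,s}(a)\int\var\{Y_{\rho,t}\}\,\dd m\,,
\]
and Lemma~\ref{L:vacancy} finishes the proof.
\end{proof}

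The bounds of \cite[Theorem~4.1]{PZ} have, in place of $1/(\ee n)$, the factors
\[
\Ex\Big\{\sum_jp_j^2\Big\}\leq\Ex\big\{\max_jp_j\big\}
\quad\mbox{and}\quad
B(d,n)=\inf_{0<t<\pi}\big\{v_d(t)+N_d(t/2)\,\ee^{-n\,v_d(t/2)}\big\}\,.
\]
Here $p_j$ is the $\sigma$-measure of the Voronoi cell of $Z_j$, and $N_d(t)$ is
the least number of caps of radius $t$ that cover the sphere. All these factors
are at least $1/n$. Indeed, $\sum_jp_j=1$ implies
$1/n\leq\sum_jp_j^2\leq\max_jp_j$. With $v=v_d(t)$, the expression under the
infimum is at least $v+\ee^{-nv}/n\geq v+(1-nv)/n=1/n$. So
Theorem~\ref{T:variance} implies those bounds. The deviation bound stated there
follows by Chebyshev's inequality, and $Q_{n,a}-\Ex\{Q_{n,a}\}\to0$ in $L_2$ and in
probability as $n\to\infty$. This convergence now also holds when $d$ grows with
$n$, provided that $B_{\mu,s}(a)$ stays bounded.

\begin{remark}
Spherical symmetry of $\mu$ is used in the proof of {\rm\cite[Theorem~4.1]{PZ}},
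although its statement does not repeat it. It cannot be dropped. Fix $d>2s+1$ and
take $\mu=\delta_\ub$ with $\|\ub\|=a=1$, so that $Q_{n,1}=[2\sin(\Theta/2)]^s$.
Since $v_d(t)\sim c_d\,t^{d-1}$ as $t\to0$, Lemma~\ref{L:planar} shows that
$n^{s/(d-1)}Q_{n,1}$ has a non-degenerate limit distribution. Thus
$\var\{Q_{n,1}\}$ is at least of order $n^{-2s/(d-1)}$. On the other hand, the
packing bound $N_d(t/2)\leq1/v_d(t/4)$ and the choice $v_d(t/2)=2(\log n)/n$ give
$B(d,n)=O((\log n)/n)$, which is of smaller order.
\fin
\end{remark}

\subsection{The optimality condition for radial distributions}

The equivalence theorem \cite[Theorem~3.1]{PZ} is of the type introduced by Kiefer
and Wolfowitz \cite{KW}. Its original proof is already short, and we keep its
arguments for convexity, existence and necessity. The one simplification is that a
single application of H\"older's inequality, a familiar device in optimal design,
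gives both sufficiency and the efficiency bound, the latter in a sharper form.

Let $X$ be spherically symmetric, with $\|X\|$ having distribution $\Phi$. Put
$h_\Phi(\ub,t)=\Pr\{\|X-\ub\|>t\}$ and write $h_\rho$ when $\Phi=\delta_\rho$, so
that $h_\Phi=\int h_\rho\,\dd\Phi(\rho)$. With
$\dd\nu=s\,t^{s-1}\,\dd t\,\mu(\dd\ub)$ on $\RR^d\times(0,\infty)$, define
\[
\SJ(\Phi)=\int h_\Phi^n\,\dd\nu\,,\qquad
G_\Phi(\rho)=\int h_\Phi^{n-1}h_\rho\,\dd\nu\,.
\]
Then $\SJ(\Phi)=\int G_\Phi\,\dd\Phi$ is the expected distortion of $n$ independent
copies of $X$, and $G_\Phi(\rho)$ is the expected distortion when one copy is
replaced by an independent point with distribution $\PP_\rho$. If $\mu$ has bounded
support, $G_\Phi$ is therefore finite and, by dominated convergence, continuous.

The sensitivity function of \cite{PZ} is
$S(\rho)=n\int h_\Phi^{n-1}(1-h_\rho)\,\dd\nu$. It enters their theorem only
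through the difference
\[
S(\rho)-\int S\,\dd\Phi=n\,[\SJ(\Phi)-G_\Phi(\rho)]\,.
\]
We use the right-hand side, which keeps its meaning when $S$ is infinite, as it is
for $n=1$.

\begin{theorem}\label{T:equivalence}
For $n\geq1$ and $s>0$, the functional $\SJ$ is convex. Suppose that
$\|U\|\leq r_{\max}$ almost surely, and let $I=[0,r_{\max}]$. Then $\SJ$ attains
its global minimum $\SJ^*$ at a distribution on $I$. A distribution $\Phi$ on $I$
is optimal if and only if $G_\Phi\geq\SJ(\Phi)$ on $I$, and equality then holds
$\Phi$-almost everywhere. For any $\Phi$ with $0<\SJ(\Phi)<\infty$, the gap
$g=n\,[\SJ(\Phi)-\min_IG_\Phi]$ satisfies
\begin{equation}\label{certificate}
1\geq\frac{\SJ^*}{\SJ(\Phi)}\geq\Big(1-\frac{g}{n\,\SJ(\Phi)}\Big)^n
\geq1-\frac{g}{\SJ(\Phi)}\,.
\end{equation}
\end{theorem}

\begin{proof}
Convexity holds because $h_\Phi\geq0$ is linear in $\Phi$. Replacing a radius
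$\rho$ by $\min\{\rho,r_{\max}\}$ projects the point onto a ball that contains $U$,
and so does not increase its distance from $U$. It is thus enough to minimise over
distributions on $I$. For these, $\SJ(\Phi)$ is the integral with respect to
$\Phi^{\otimes n}$ of the continuous function
$(\rho_1,\ldots,\rho_n)\mapsto\Ex\{\min_j\|U-\rho_jZ_j\|^s\}$. Weak compactness
gives a minimiser $\Phi^*$ on $I$.

By H\"older's inequality,
\[
\min_IG_\Phi\leq\int G_\Phi\,\dd\Phi^*=\int h_\Phi^{n-1}h_{\Phi^*}\,\dd\nu
\leq\SJ(\Phi)^{1-1/n}(\SJ^*)^{1/n}\,.
\]
This is the middle inequality in \eqref{certificate}, and the last one is
Bernoulli's. It also shows that $G_\Phi\geq\SJ(\Phi)$ on $I$ implies optimality,
the case $\SJ(\Phi)=0$ being trivial.

Conversely, let $\Phi$ be an optimal distribution on $I$, and let $\rho\in I$. Both
$h_\Phi$ and $h_\rho$ vanish $\nu$-almost everywhere on $\{t>2r_{\max}\}$. Hence
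\[
\SJ[(1-\epsilon)\Phi+\epsilon\delta_\rho]
=\int[h_\Phi+\epsilon(h_\rho-h_\Phi)]^n\,\dd\nu
\]
is a polynomial in $\epsilon\in[0,1]$. Its linear coefficient,
$n\,[G_\Phi(\rho)-\SJ(\Phi)]$, must be non-negative. Finally,
$\int G_\Phi\,\dd\Phi=\SJ(\Phi)$ forces equality $\Phi$-almost everywhere.
\end{proof}

\section{Conclusions}\label{S:conclusion}

In high dimension, choosing the radius of a random spherical quantiser amounts to
finding the real number closest to $r\,\ee^{\ii\theta}$, where
$\sin\theta=\lim n^{-1/d}$. The real part is the limiting optimal radius and the
imaginary part is the limiting quantisation error, which explains why neither
depends on $s$. For spherically symmetric targets, Theorem~\ref{T:variance} shows
that the realised distortion at the optimal radius has the same limit, in
probability, as its mean. Corollary~\ref{C:all} shows that no quantiser has a
smaller limit. When $\theta=0$ all these limits are zero, and a comparison of
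quantisers would require rates of convergence, which we have not studied.

\end{document}
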